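# Reachable Distributions and the Best Accuracy of Gaussian-Mixture Steering Under Noise Preview

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the terminal distributions that a controllable discrete-time linear time-varying system can reach under independent sub-Gaussian disturbances, for any preview length and over all randomized nonlinear policies. A distribution is reachable if and only if each of finitely many projections has the accumulated noise as a convolution factor. When the target and the noise are Gaussian mixtures, this reduces to polynomial division and a sign condition. Almost every mixture target fails the test unless the noise that the inputs cannot cancel is Gaussian. When that noise is non-Gaussian and has amplitude $\varepsilon$, the smallest total variation error is $\exp(-(r_*^2+o(1))/2\varepsilon^2)$, with $r_*$ given by the complex zeros of the noise moment generating functions. This holds for non-degenerate mixture targets in which one covariance dominates the others, as $1/\varepsilon\to\infty$ outside a set of density zero. For the remaining non-degenerate mixtures we bound the exponent from both sides. An explicit policy attains the upper bounds at asymptotically optimal quadratic cost, if the initial state has finite variance. Under mixture noise, policies with a bounded number of affine branches have at best polynomially small error.

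## I. Introduction

This paper asks which terminal distributions a linear system can be given when its disturbances are non-Gaussian and may be measured before they act. It also asks how close the system can come to a distribution that it cannot reach. Advance measurement of the disturbance is called preview [1]. The case of most interest has a Gaussian mixture model (GMM) as both target and noise [2]. There the shape of the terminal density matters, because means and covariances do not determine the probability of arriving in a given region.

Liu and Tsiotras [3] characterized the reachable covariances by matrix inequalities on nested subspaces, and asked about higher moments. Exact steering between GMMs is available without noise [4] and with Gaussian noise [5], by randomizing over affine policies. For non-Gaussian noise, [6] fits the terminal density approximately with one affine policy. Sivaramakrishnan, Pilipovsky, and Phillips [2] give a convex synthesis for previewed GMM noise. It matches the mean and covariance of each terminal component, and comes with a necessary condition on the covariances. These results leave open whether any policy produces the target density under non-Gaussian noise, and how small the error can be.

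The closest results in probability are Cramér's theorem, that a Gaussian has only Gaussian convolution factors, and its stability versions by Sapogov and others [7], [8]. The latter bound the distance of the factors from Gaussians. Here one factor is prescribed at each of several stages, the target is a multivariate mixture, and the best exponent is sought. We borrow truncation of Laplace transforms from that literature, Ritt's quotient theorem [9], and the spectral cutoff used in statistical deconvolution [10].

*The main contribution is a characterization of the reachable distributions under preview, together with the sharp small-noise exponent of the distance to this set from a GMM with a dominant covariance.* Theorem 1 gives the reachable set and a policy for each of its elements. Theorem 2 makes the condition algebraic for GMMs. Theorem 3 gives the exponent. For a Gaussian target with covariance $\Sigma$, it is determined by

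$$r_*=\min_z\big(|\Sigma^{1/2}\operatorname{Re}z|+|\Sigma^{1/2}\operatorname{Im}z|\big),$$

where $z$ ranges over the zeros of the noise moment generating functions in the directions that the inputs can no longer affect.

The results also expose three limits of component-wise affine design. A bounded number of affine branches gives only polynomial accuracy. Some reachable GMMs cannot be reached with finitely many branches. Finally, a mixture can be exponentially easier to approach than one of its own components.

## II. Preliminaries and Problem Formulation

### A. Notation

For probability laws, $\operatorname{TV}(\rho,\sigma)=\sup_E|\rho(E)-\sigma(E)|$, $\rho*\sigma$ is the convolution, and $P\rho$ is the image of $\rho$ under a linear map $P$. The law of $x$ is $\mathcal L(x)$. The product $z\cdot x=z^\intercal x$ is bilinear, also for complex vectors. A real function $q$ has positive and negative parts $q^+$ and $q^-$. A set $E\subset(0,\infty)$ has density one if $|E\cap(0,t)|/t\to1$.

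**Definition 1 (Signed mixture).** A signed mixture is a finite sum $\sum_j c_j\mathcal N(m_j,\Sigma_j)$ with real $c_j$ and $\Sigma_j\succeq0$. It is a GMM if the $c_j$ are positive and sum to one.

Its Laplace transform is $\sum_jc_j\exp(m_j\cdot z+z^\intercal\Sigma_jz/2)$. Exponentials of distinct polynomials without constant term are linearly independent over the polynomials. Hence a signed mixture determines its weights, once equal components are merged.

### B. Problem Statement

Consider

$$x_{k+1}=A_kx_k+B_ku_k+\varepsilon G_kw_k,\qquad k=0,\dots,T-1,\tag{1}$$

with $x_k\in\mathbb R^n$, unconstrained inputs, and noise amplitude $\varepsilon>0$. Let $\Phi_k=A_{T-1}\cdots A_k$, with $\Phi_T=I$, and put

$$\tilde B_k=\Phi_{k+1}B_k,\qquad \eta_k=\Phi_{k+1}G_kw_k,\qquad \mathcal G_s=\sum_{t=\max(s,0)}^{T-1}\tilde B_t\tilde B_t^\intercal .$$

Then

$$x_T=\Phi_0x_0+\sum_k\tilde B_ku_k+\varepsilon\sum_k\eta_k.\tag{2}$$

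**Assumption 1.** The vectors $x_0,w_0,\dots,w_{T-1}$ are independent, and $\mathbb E e^{c|w_k|^2}<\infty$ for all $k$ and some $c>0$.

This covers GMM noise and bounded noise. The moment generating functions $M_k(z)=\mathbb Ee^{z\cdot\eta_k}$ are entire, of order at most two.

**Assumption 2.** For a preview length $\ell\ge0$, the input $u_k$ is a measurable function of $x_0$, of the $w_t$ with $t\le k+\ell-1$, and of an independent random seed.

Ordinary feedback has $\ell=0$, and the preview of [2] is $\ell=1$. Revealing the mixture label along with $w_t$ adds nothing, since the seed can sample it from its posterior.

**Assumption 3.** The Gramian $\mathcal G_0$ is non-singular.

The cost of a policy $\pi$ is

$$C(\pi)=\sum_{k=0}^{T-1}\mathbb E\big[(x_k-x_{d,k})^\intercal Q_k(x_k-x_{d,k})+u_k^\intercal R_ku_k\big],$$

for a given reference $x_{d,k}$, $Q_k\succeq0$, and $R_k\succ0$. For $\varepsilon=0$, let $\bar u(x,y)$ be the cheapest input sequence from $x_0=x$ to $x_T=y$, and let $\bar c(x,y)$ be its cost. The map $\bar u$ is affine and $\bar c$ is a non-negative quadratic.

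**Problem 1.** Under Assumptions 1–3, find the *reachable* laws $\mu$, meaning those with $\mathcal L(x_T)=\mu$ for some policy. For a GMM $\mu$, find

$$D_\varepsilon(\mu)=\inf_\pi\operatorname{TV}(\mathcal L(x_T),\mu)$$

and a policy that approaches it at low cost.

Assumptions 1–3 hold throughout.

## III. Control Law and Reachable Set Under Preview

The first input that may use $w_k$ has index $\max(k+1-\ell,0)$. The directions in which no input can respond to $w_k$ therefore form the subspace

$$S_k=\ker\mathcal G_{k+1-\ell},\qquad S_0\subseteq\dots\subseteq S_{T-1}\subseteq S_T:=\mathbb R^n.$$

Let $P_k$ be the orthogonal projection onto $S_k$. We have $P_k\tilde B_t=0$ for $t\ge k+1-\ell$, and earlier inputs see only $w_0,\dots,w_{k-1}$. By (2), under every policy,

$$P_k\Big(x_T-\varepsilon\sum_{t\ge k}\eta_t\Big)\ \text{ is independent of }(w_k,\dots,w_{T-1}).\tag{3}$$

We show that (3) is the only obstruction. The controller keeps an *aim point* $y_k$ for the terminal state and revises it when $w_k$ is revealed. Let $\nu_k=\mathcal L(\varepsilon\eta_k)$. Choose laws $\rho_0,\dots,\rho_{T-1}$ on $\mathbb R^n$, set $\rho_T=\mu$, and define the mismatches

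$$\delta_k=\operatorname{TV}\big(P_k(\rho_k*\nu_k),\,P_k\rho_{k+1}\big).\tag{4}$$

Any two laws $\sigma,\sigma'$ have a coupling $(y,y')$ such that

$$\mathbb P(y\ne y')=\operatorname{TV}(\sigma,\sigma'),\qquad\mathbb P(P_ky\ne P_ky')=\operatorname{TV}(P_k\sigma,P_k\sigma').\tag{5}$$

To build it, place the common part $\sigma\wedge\sigma'$ on the diagonal. The projections of the two remainders still differ by $P_k\sigma-P_k\sigma'$. Couple these projections maximally, and lift the coupling by conditional distributions.

Draw $y_0\sim\rho_0$ using $x_0$ and the seed. Given $y_k+\varepsilon\eta_k$, draw $y_{k+1}$ from the coupling (5) of $\rho_k*\nu_k$ and $\rho_{k+1}$. Since $y_k$ is independent of $\eta_k$, induction gives $y_k\sim\rho_k$. With $c_k=y_{k+1}-y_k-\varepsilon\eta_k$, apply

$$u_t=\bar u_t(x_0,y_0)+\sum_{k=0}^{\min(t+\ell,T)-1}\tilde B_t^\intercal\,\mathcal G_{k+1-\ell}^\dagger\,c_k .\tag{6}$$

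This policy satisfies Assumption 2, because $c_k$ uses no disturbance later than $w_k$.

**Theorem 1.** Let $\mu$ be any law on $\mathbb R^n$, and let $\Theta_k=P_k(\nu_k*\dots*\nu_{T-1})$.

(a) Policy (6) gives $\operatorname{TV}(\mathcal L(x_T),\mu)\le\sum_k\delta_k$. The infimum of $\sum_k\delta_k$ over $\rho_0,\dots,\rho_{T-1}$ equals $D_\varepsilon(\mu)$.

(b) The law $\mu$ is reachable if and only if, for each $k<T$, there is a probability law $\rho_k$ on $S_k$ with

$$P_k\mu=\rho_k*\Theta_k.\tag{7}$$

In that case (6), built from these laws, reaches $\mu$.

*Proof.* Since $\mathcal G_{k+1-\ell}\mathcal G^\dagger_{k+1-\ell}=I-P_k$, substituting (6) into (2) gives

$$x_T=y_0+\varepsilon\sum_k\eta_k+\sum_k(I-P_k)c_k=y_T-\sum_kP_kc_k .$$

Here $y_T\sim\mu$ and $\mathbb P(P_kc_k\neq0)=\delta_k$, which proves the bound.

Conversely, given any policy, take $\rho_k=\mathcal L(x_T-\varepsilon\sum_{t\ge k}\eta_t)$ for $k<T$. By (3), $\delta_k=0$ for $k<T-1$, and $\delta_{T-1}\le\operatorname{TV}(\mathcal L(x_T),\mu)$. This proves (a).

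Necessity in (b) follows from (3). For sufficiency, let $\Theta_T$ be the unit mass at zero, and write hats for characteristic functions. On $S_k$, condition (7) at $k$ and at $k+1$ gives

$$\hat\rho_k\hat\nu_k\hat\Theta_{k+1}=\hat\mu=\hat\rho_{k+1}\hat\Theta_{k+1}.$$

The function $\hat\Theta_{k+1}$ is real analytic and equals one at the origin, so it is non-zero on a dense subset of $S_k$. Cancelling it gives $\delta_k=0$ for all $k$, and (a) applies. ∎

The reachable set does not depend on the initial law. For Gaussian noise, a Gaussian target, and $\ell=0$, (7) reduces to the matrix inequalities of [3, Thm. 3]. Every law is reachable exactly when every $P_k\eta_k$ is deterministic; necessity follows by taking $\mu$ to be a point mass.

## IV. Exact Reachability of Gaussian Mixtures

Condition (7) ranges over all probability laws $\rho_k$. For GMMs we show that $\rho_k$ must be a signed mixture.

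Ritt's theorem [9] states that if the quotient of two exponential sums $\sum_jc_je^{m_jz}$ is entire, then it is an exponential sum. The analogue for quadratic exponents is false in general, as $\sin(\pi z^2)/\sin(\pi z)$ shows. It does hold when the exponents have real coefficients.

**Lemma 1.** Let $\mathcal E$ be the linear span of the functions $e^{mz+sz^2}$ on $\mathbb C$, with $m,s\in\mathbb R$. If $f,h\in\mathcal E$, $h\ne0$, and $f/h$ is entire, then $f/h\in\mathcal E$.

*Proof.* Assume $f\neq0$ and write $f=\sum_sf_s(z)e^{sz^2}$ with non-zero exponential sums $f_s$. Let $s_-(f)$ and $s_+(f)$ be the least and greatest $s$, and let $f_-$ be the coefficient at $s_-(f)$. Use the same notation for $h$, and put $\sigma_\pm=s_\pm(f)-s_\pm(h)$.

*The quotient $f_-/h_-$ is an exponential sum.* By Dirichlet's approximation theorem, there are $\tau_p\to\infty$ with $e^{im\tau_p}\to1$ for each frequency $m$ occurring in $f$ or $h$. Put $z_p=z+i\tau_p$. Since $\operatorname{Re}z_p^2\to-\infty$, we have $e^{-s_-(f)z_p^2}f(z_p)\to f_-(z)$ locally uniformly, and likewise for $h$.

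The entire functions $e^{-\sigma_-z_p^2}(f/h)(z_p)$ thus converge uniformly to $f_-/h_-$ on every circle that avoids the zeros of $h_-$. By the maximum principle they converge inside it, so $f_-/h_-$ is entire. By Ritt's theorem it is an exponential sum. Its frequencies are real, as one sees by grouping them by imaginary part and multiplying by $h_-$.

*We have $\sigma_-\le\sigma_+$.* Otherwise choose $\sigma_+<c<\sigma_-$ and consider the entire function $e^{-cz^2}f/h$, which has order at most two. Take a ray $\arg z=\theta$ with $\cos\theta\neq0$ and $\cos2\theta\ne0$. On it, a non-zero exponential sum with real frequencies has modulus $e^{O(|z|)}$ for large $|z|$. Hence

$$\log|e^{-cz^2}f/h|=(\sigma_\pm-c)|z|^2\cos2\theta+O(|z|),$$

where $\pm$ is the sign of $\cos2\theta$. This tends to $-\infty$ in both cases. Such rays cut the plane into sectors of angle less than $\pi/2$. The Phragmén–Lindelöf and Liouville theorems then give $f=0$, a contradiction.

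*Long division terminates.* Replace $f$ by $f-h\,e^{\sigma_-z^2}f_-/h_-$. The quotient by $h$ remains entire. If the new $f$ is non-zero, then $s_-(f)$ has increased strictly, and $s_+(f)$ has not increased because $\sigma_-\le\sigma_+$. Every $s$ arising in this iteration is an original exponent of $f$ plus a sum of positive differences between exponents of $h$. Only finitely many such numbers are at most the original $s_+(f)$. The remainder is therefore zero after finitely many steps. ∎

Suppose now that $\mu$ and all $w_k$ are GMMs, so that $P_k\mu$ and $\Theta_k$ are GMMs on $S_k$. Their parameter pairs $(m,\Sigma)$ generate a finitely generated torsion-free additive group $\Gamma_k$, which is isomorphic to some $\mathbb Z^s$. Identify $\mathcal N(m,\Sigma)$ with the monomial whose exponent is $(m,\Sigma)$. Both mixtures then become Laurent polynomials in $s$ variables, and convolution becomes multiplication.

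**Theorem 2.** Let $\mu$ and all $w_k$ be GMMs. Then $\mu$ is reachable if and only if, for every $k<T$:

(i) $\Theta_k$ divides $P_k\mu$ as a Laurent polynomial;

(ii) the covariances in the quotient are positive semi-definite, and the resulting signed mixture is a non-negative measure.

These quotients are the laws $\rho_k$ in (7).

*Proof.* A quotient satisfying (ii) has total mass one, so sufficiency follows from Theorem 1.

For necessity, let (7) hold with $S_k\ne\{0\}$. Let $f$ and $h$ be the Laplace transforms of $P_k\mu$ and $\Theta_k$. By Tonelli's theorem $\rho_k$ has all exponential moments, so $f/h$ is entire.

Because $\Gamma_k$ is countable, the homomorphism $(m,\Sigma)\mapsto(m\cdot e,\ e^\intercal\Sigma e/2)$ is injective on $\Gamma_k$ for almost every $e\in S_k$. For such $e$, Lemma 1 gives $f(ze)=h(ze)v(z)$ with $v\in\mathcal E$. Group the terms of $v$ by cosets of the image of $\Gamma_k$ in $\mathbb R^2$. By linear independence, only the zero coset contributes. Pulling the identity back to $\Gamma_k$ proves (i). The Laurent quotient is unique and real, and it represents the Laplace transform of $\rho_k$.

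Suppose that one of its covariances is not positive semi-definite. Choose $e$ as above with $e^\intercal\Sigma e<0$ for that covariance. Then $s_-(v)<0$. Since $v_-(it)$ is a non-zero almost periodic function, $\hat\rho_k(te)=v(it)$ is unbounded, which is impossible. The quotient is thus a signed mixture equal to $\rho_k$, proving (ii). ∎

Condition (ii) concerns the measure, and its weights may be negative (Section VI). The next result shows that the test is rarely passed. Define

$$L(z)=\int e^{z\cdot x}\,d\mu(x),\qquad Z=\bigcup_{k<T}\{z\in S_k+iS_k:\ M_k(z)=0\}.$$

**Corollary 1.** If every $P_k\eta_k$ is Gaussian, possibly degenerate, then each GMM with positive-definite covariances is reachable for all small $\varepsilon$. Otherwise $Z\neq\emptyset$. In that case, for every $\varepsilon$ and $N$, no Gaussian is reachable, and the reachable $N$-component GMMs form a Lebesgue-null set of parameters.

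*Proof.* In the first case $\Theta_k$ is Gaussian. Subtracting its mean and covariance from each component of $P_k\mu$ gives $\rho_k$.

In the second case, $e\cdot\eta_k$ is non-Gaussian for some $k$ and $e\in S_k$. Hadamard's factorization theorem gives a zero of $t\mapsto M_k(te)$, so there is a point $z\in Z$. Condition (7) forces $L(z/\varepsilon)=0$. This expression is real analytic in the mixture parameters, and it is non-zero when all components coincide. ∎

## V. Best Accuracy Under Non-Gaussian Noise

In this section some $P_k\eta_k$ is non-Gaussian, and $\mu=\sum_{j=1}^N\alpha_j\mathcal N(m_j,\Sigma_j)$ with $\alpha_j>0$ and $\Sigma_j\succ0$. For real $b$, put $|b|_j=(b^\intercal\Sigma_jb)^{1/2}$ and $\|b\|=\max_j|b|_j$. For $z=b+ia$, put

$$H(z)=\max_j\big(|b|_j^2-|a|_j^2\big),\qquad g(z)=\|b\|+\sqrt{\|b\|^2-H(z)}.$$

The function $g$ is continuous, positively homogeneous, and positive away from zero. The set $Z$ is closed and omits zero. Hence the minima

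$$r_*=\min_{z\in Z}g(z),\qquad r_-=\min_j\ \min_{b+ia\in Z}\big(|b|_j+|a|_j\big)\tag{8}$$

are attained, and $0<r_-\le r_*<\infty$. They coincide when $N=1$.

We say that $\mu$ has a *dominant covariance* if, after relabeling, $\Sigma_j\preceq\Sigma_1$ for all $j$. This covers Gaussians, scalar mixtures, and mixtures with equal or proportional covariances, such as the target in [2].

### A. A Lower Bound for All Policies

Each zero in $Z$ gives a bound at every noise level. The function $e^{z\cdot x}$ is unbounded, so it must be truncated before total variation can control its mean.

**Proposition 1.** Let $z=b+ia\in S_k+iS_k$ satisfy $M_k(z)=0$. If $b=0$, then $|L(z/\varepsilon)|\le2D_\varepsilon(\mu)$. In general, for every $\lambda>1$,

$$|L(z/\varepsilon)|\le(3+2\Lambda)\,D_\varepsilon(\mu)^{1-1/\lambda}\,L(\lambda b/\varepsilon)^{1/\lambda},\qquad\Lambda=\frac{1+M_k(\lambda b)}{\mathbb E\min(1,e^{\lambda b\cdot\eta_k})}.\tag{9}$$

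*Proof.* Take $\delta>D_\varepsilon(\mu)$ and a policy with error at most $\delta$. By (3), $Y=P_k(x_T-\varepsilon\eta_k)$ is independent of $\eta_k$. Put $\zeta=z/\varepsilon$ and $\beta=b/\varepsilon$. If $b=0$, then $\mathbb Ee^{\zeta\cdot x_T}=0$, which gives the first claim.

For $\tau\in\mathbb R$, let $U=\beta\cdot Y-\tau$ and $W=b\cdot\eta_k$, so that $U+W=\beta\cdot x_T-\tau$. Let $\phi(u)=\min(1,e^{\lambda u})$. Independence gives $\mathbb E[e^{\zeta\cdot x_T-\tau};U\le0]=0$. Comparing the events $\{U\le0\}$ and $\{U+W\le0\}$ yields

$$\big|\mathbb E[e^{\zeta\cdot x_T-\tau};U+W\le0]\big|\le\mathbb E[e^{\lambda(U+W)};U\le0]+\mathbb P(U>0)\le(1+M_k(\lambda b))\,\mathbb E\phi(U).$$

Since $\phi(U)\phi(W)\le\phi(U+W)$, the right side is at most $\Lambda\,\mathbb E\phi(U+W)$.

Choose $\tau$ so that $e^{-\lambda\tau}L(\lambda\beta)=\delta$. Then $\mathbb E\phi(U+W)\le2\delta$. Replacing $\mathcal L(x_T)$ by $\mu$ in the truncated expectation changes it by at most $2\delta$. The omitted part satisfies $\int_{\beta\cdot x>\tau}e^{\beta\cdot x-\tau}d\mu\le\delta$. Therefore $e^{-\tau}|L(\zeta)|\le(3+2\Lambda)\delta$. Substitute $\tau$ and let $\delta\downarrow D_\varepsilon(\mu)$. ∎

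### B. Control Law Synthesis

We solve (7) on a band of frequencies. Fix $0<r<r_*$. Choose an even function $\chi\in C_c^\infty(\mathbb R^n)$, with $0\le\chi\le1$, that equals one where $\min_j|a|_j\le r$ and is supported where $\min_j|a|_j<r_*$.

Let $F_k=\prod_{t=k}^{T-1}M_t$, with $F_T=1$. Since the subspaces are nested, $F_k$ has no zero $z\in S_k+iS_k$ with $g(z)<r_*$. Note that $g(ia)=\min_j|a|_j$. With $d=\dim S_k$, we may thus define

$$q_k(x)=\frac1{(2\pi)^d}\int_{S_k}\frac{\chi(\varepsilon a)L(ia)}{F_k(i\varepsilon a)}\,e^{-ia\cdot x}\,da,\qquad x\in S_k.\tag{10}$$

If $d=0$, let $q_k$ be the unit mass at zero. Each $q_k$ is real and has integral one. As $\varepsilon\to0$, it converges to the density of $P_k\mu$ in the Schwartz topology, because its Fourier transform does. Comparing Fourier transforms also gives

$$q_k*P_k\nu_k=P_kq_{k+1}.\tag{11}$$

These signed densities thus have no mismatch, and it remains to control their negative parts. Although (10) uses only real frequencies, its sign is governed by the complex zeros.

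**Proposition 2.** If $\mu$ has a dominant covariance, then $\sup_xq_k^-(x)\le\exp\big(-(r^2-o(1))/2\varepsilon^2\big)$ as $\varepsilon\to0$.

*Proof.* Identify $S_k$ with $\mathbb R^d$, $d\geq1$, and replace $\mu$ by $P_k\mu$. This preserves the norms $|\cdot|_j$ on $S_k$, and $\|\cdot\|=|\cdot|_1$. Translate so that $m_1=0$. Write $F=F_k$ and $\Omega=r/\varepsilon$, and fix $\kappa\in(0,1/4)$. Constants below are independent of $x$ and $\varepsilon$.

The function $1/F$ is holomorphic near the compact set $\mathcal K=\{g\le r\}$. It is therefore bounded and Lipschitz on $\mathcal K$, and it is bounded below by a positive constant on the real points of $\mathcal K$. Put

$$\psi_j(\zeta)=\tfrac12\zeta^\intercal\Sigma_j\zeta-\zeta\cdot(x-m_j),\qquad f_j(\zeta)=\frac{e^{\psi_j(\zeta)}}{F(\varepsilon\zeta)},\qquad I_j=\int_{|a|_j\le\Omega}f_j(ia)\,da .$$

Then

$$(2\pi)^dq_k(x)=\sum_j\alpha_jI_j+O(\Omega^de^{-\Omega^2/2}).\tag{12}$$

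*Step 1: Moving the contour.* Let $b$ be real with $\|b\|\le\Omega$. For $t\in[0,1]$, define

$$\omega(t)^2=\big(\Omega^2-2t\Omega\|b\|+t^2|b|_j^2\big)^+,\qquad J(t)=\int_{|a|_j<\omega(t)}f_j(tb+ia)\,da .$$

The radius $\omega\geq0$ is non-increasing, with $\omega(0)=\Omega$. If $\omega(t)>0$ and $|a|_j\le\omega(t)$, then $H(tb+ia)\ge2t\Omega\|b\|-\Omega^2$. This gives $g(tb+ia)\le\Omega$, so $\varepsilon(tb+ia)\in\mathcal K$.

Holomorphy gives $\partial_tf_j(tb+ia)=-i\,b\cdot\nabla_af_j(tb+ia)$. Differentiating $J$ and applying the divergence theorem leaves only boundary terms. Wherever $\omega(t)>0$,

$$|J'(t)|\le C\Omega^{d-1}\big(\Omega+|\omega'(t)|\big)\max_{|a|_j=\omega(t)}|f_j(tb+ia)|.$$

On this boundary, $\operatorname{Re}\psi_j=-\Omega^2/2+t(\Omega\|b\|-b\cdot(x-m_j))$. Write $J_j(b)=J(1)$ and integrate in $t$ to obtain

$$|I_j-J_j(b)|\le\exp\Big(-\tfrac12\Omega^2+(\Omega\|b\|-b\cdot x)^++O(\Omega)\Big).\tag{13}$$

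Since $\operatorname{Re}\psi_j(b+ia)=\psi_j(b)-|a|_j^2/2$, we also have

$$|J_j(b)|\le Ce^{\psi_j(b)}.\tag{14}$$

Set $s_j=\Sigma_j^{-1}(x-m_j)$ and $\xi=\|s_1\|$. Then $s_1\cdot x=\xi^2$, and $|v\cdot x|\le\xi\|v\|$ for all real $v$.

*Step 2: The tails.* Suppose $\xi\ge(1-2\kappa)\Omega$. Take $b=(1-2\kappa)\Omega s_1/\xi$ for every $j$. Then

$$\Omega\|b\|-b\cdot x\le2\kappa\Omega^2,\qquad\psi_j(b)\le-\tfrac12(1-2\kappa)^2\Omega^2+O(\Omega).$$

By (13) and (14), $|I_j|\le\exp(-\Omega^2/2+2\kappa\Omega^2+O(\Omega))$.

*Step 3: The bulk.* Suppose $\xi<(1-2\kappa)\Omega$. We show that $\operatorname{Re}\sum_j\alpha_jI_j>0$ for small $\varepsilon$.

Every $b$ in the ball $\mathcal B=\{\|b-s_1\|\le\kappa^2\Omega/2\}$ satisfies $\|b\|\le\Omega$ and

$$(\Omega\|b\|-b\cdot x)^+\le\Omega\xi-\xi^2+\kappa^2\Omega^2 .$$

Since $(\Omega-\xi)^2\ge4\kappa^2\Omega^2$, the right side of (13) is at most $\exp(-\xi^2/2-\kappa^2\Omega^2+O(\Omega))=o(e^{-\xi^2/2})$. We choose $b\in\mathcal B$ separately for each $j$.

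If $s_j\in\mathcal B$, take $b=s_j$. The phase of the numerator vanishes, so

$$J_j(s_j)=e^{\psi_j(s_j)}\int_{|a|_j<\omega(1)}\frac{e^{-|a|_j^2/2}}{F(\varepsilon s_j+i\varepsilon a)}\,da .$$

On the domain of integration, $\operatorname{Re}(1/F)\ge c-C\varepsilon|a|_j$. The Gaussian mean of $|a|_j$ over a centered ellipsoid $\{|a|_j<\omega\}$ is bounded independently of $\omega$. Hence $\operatorname{Re}J_j(s_j)\ge0$ for small $\varepsilon$. For $j=1$ we have $\omega(1)=\Omega-\xi\ge2\kappa\Omega$, and so $\operatorname{Re}J_1(s_1)\ge c'e^{-\xi^2/2}$.

If $s_j\notin\mathcal B$, take $b=s_1+t(s_j-s_1)$ on the boundary of $\mathcal B$, with $0<t<1$. Since $\psi_j(b)=\psi_j(s_j)+|b-s_j|_j^2/2$,

$$\psi_j(s_1)-\psi_j(b)=\tfrac12(2t-t^2)|s_j-s_1|_j^2\ge\tfrac12|b-s_1|_j^2\ge c\,\Omega^2 .$$

Dominance gives $\psi_j(s_1)\le-\xi^2/2+O(\Omega)$. By (14), $J_j(b)=o(e^{-\xi^2/2})$.

Summing over $j$ proves positivity in the bulk. Together with (12) and Step 2, this gives $q_k\ge-\exp(-\Omega^2/2+2\kappa\Omega^2+O(\Omega))$ everywhere. Since $\kappa$ is arbitrary, the claim follows. ∎

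### C. The Error Exponent and the Cost

Let $C_0$ be the minimum of $\mathbb E\,\bar c(x_0,y)$ over couplings of $x_0$ with $y\sim\mu$. This is the optimal transport cost of the noise-free system, the discrete-time counterpart of [11].

**Theorem 3.** Let some $P_k\eta_k$ be non-Gaussian, and let $\mu$ be a GMM with positive-definite covariances. Put $\bar r=r_*$ if $\mu$ has a dominant covariance, and $\bar r=r_-$ otherwise.

(a) There is a set $E$ of density one such that $D_\varepsilon(\mu)\ge\exp(-(r_*^2+o(1))/2\varepsilon^2)$ as $1/\varepsilon\to\infty$ in $E$. If $N=1$, then $D_\varepsilon(\mu)\ge c\exp(-r_*^2/2\varepsilon^2)$ for some $c>0$ and all $\varepsilon>0$.

(b) There are policies $\pi_\varepsilon$ of the form (6) with $\operatorname{TV}(\mathcal L(x_T),\mu)\le\exp(-(\bar r^2-o(1))/2\varepsilon^2)$ as $\varepsilon\to0$.

(c) If $\mathbb E|x_0|^2<\infty$, these policies can be chosen so that $C(\pi_\varepsilon)\to C_0$. Every family of policies whose error tends to zero has $\liminf_{\varepsilon\to0}C\ge C_0$.

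In particular, under a dominant covariance,

$$\varepsilon^2\log D_\varepsilon(\mu)\longrightarrow-\tfrac12r_*^2\qquad\text{as }1/\varepsilon\to\infty\text{ in }E,\tag{15}$$

and for a Gaussian target the restriction to $E$ is unnecessary.

*Proof.* (a) Let $z=b+ia$ attain $r_*$. We have $a\ne0$, since each $M_k$ is positive at real points. With $t=1/\varepsilon$, collect the terms of $L(tz)$ that maximize first $|b|_j^2-|a|_j^2$ and then $m_j\cdot b$. Calling their index set $\mathcal J$, we get

$$L(tz)=e^{H(z)t^2/2+c_1t}\Big(\sum_{j\in\mathcal J}\alpha_je^{i(p_jt+p'_jt^2)}+O(e^{-c_2t})\Big),$$

with real $c_1,p_j,p_j'$ and $c_2>0$.

By Weyl's criterion, the curve $pt+p't^2$ is equidistributed modulo $2\pi$ in the subgroup of the torus annihilated by $\{v\in\mathbb Z^{\mathcal J}:v\cdot p=v\cdot p'=0\}$. This lattice is saturated, so the subgroup is connected. On it, $\sum_j\alpha_je^{i\theta_j}$ is real analytic and non-zero at the origin, so its zeros have Haar measure zero. The sum above therefore has modulus at least $1/t$ on a set $E$ of density one. Along $E$, $\varepsilon^2\log|L(z/\varepsilon)|\to H(z)/2$.

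If $b=0$, then $H(z)=-r_*^2$ and Proposition 1 gives the claim. Otherwise use (9) with $\lambda=r_*/\|b\|>1$. We have $\varepsilon^2\log L(\lambda b/\varepsilon)\to r_*^2/2$ and $H(z)=r_*(2\|b\|-r_*)$. Along $E$, therefore,

$$\Big(1-\frac1\lambda\Big)\liminf\varepsilon^2\log D_\varepsilon(\mu)\ge\frac{H(z)}2-\frac{r_*^2}{2\lambda}=-\Big(1-\frac1\lambda\Big)\frac{r_*^2}2 .$$

For $N=1$ the mean cancels from (9), and the same computation holds at every $\varepsilon$ up to a constant factor.

(b) Fix $0<r<\bar r$. Under dominance use (10). Otherwise apply (10) to each Gaussian component, with its own cutoff, and let $q_k$ be the $\alpha_j$-weighted sum. In both cases (11), the Schwartz convergence, and the bound of Proposition 2 hold. Fourier inversion gives the same uniform bound for the difference between $q_T$ and the density of $\mu$.

For $0<\kappa<1$ we have $\|q_k^-\|_{L^1}\le(\sup q_k^-)^{1-\kappa}\int|q_k|^\kappa$, and the integral stays bounded by Schwartz convergence. The same argument applies to $q_T-\mu$. Hence

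$$\|q_k^-\|_{L^1},\ \|q_T-\mu\|_{L^1}\le\exp\big(-(r^2-o(1))/2\varepsilon^2\big).$$

For $k<T$ set

$$\rho_k=q_k^+\Big/\int q_k^+ .\tag{16}$$

Then $\|\rho_k-q_k\|_{L^1}=2\|q_k^-\|_{L^1}$. By (11), $2\delta_k\le\|\rho_k-q_k\|_{L^1}+\|\rho_{k+1}-q_{k+1}\|_{L^1}$. Theorem 1(a) now gives (b) with $r$ in place of $\bar r$.

(c) Keep $r$ fixed. Extend each $\rho_k$ from $S_k$ to $\mathbb R^n$ by the conditional law of $\mu$ given $P_kx$. This leaves the mismatches (4) unchanged. The conditional law is a GMM with fixed covariances and with means affine in $P_kx$. The extended laws therefore have bounded fourth moments, and they converge to $\mu$ in total variation. So do the laws $\rho_k*\nu_k$, since $\mu$ has a density.

By (5), $\mathbb P(c_k\ne0)\to0$. Since $c_k$ is bounded in $L^4$, it tends to zero in $L^2$. Draw $y\sim\mu$ from an optimal coupling with $x_0$, and couple $y_0$ maximally with $y$. In the same way, $y_0-y\to0$ in $L^2$. Thus (6) converges to $\bar u(x_0,y)$ in $L^2$, and the cost tends to $C_0$. Letting $r\uparrow\bar r$ sufficiently slowly as $\varepsilon\to0$ gives (b) and this convergence together.

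For the lower bound, feed the inputs of any policy into the noise-free system. The states change by $O(\varepsilon)$ in $L^2$, so the square root of the cost changes by $O(\varepsilon)$. If the error tends to zero, the noise-free terminal state $\bar x_T$ converges in law to $\mu$. Its cost is at least $\mathbb E\,\bar c(x_0,\bar x_T)$. Tightness and lower semicontinuity give $\liminf C\ge C_0$. ∎

Longer preview shrinks the subspaces $S_k$ and hence the set $Z$. Formula (8) therefore measures what each additional step of preview is worth in terminal accuracy.

### D. Sub-optimality of Finitely Many Affine Branches

Let the $w_k$ be GMMs with component labels $J_k$. A policy has *$K$ affine branches* if there is a random index $\iota$ with the following properties:

- The pair $(\iota,x_0)$ is independent of the disturbances and their labels, and $x_0$ is Gaussian given $\iota$.
- Each input is affine in $x_0$ and the available disturbances, with coefficients that depend on $\iota$ and on the labels of those disturbances.
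- The tuple $(\iota,J_0,\dots,J_{T-1})$ takes at most $K$ values.

This class contains the controller of [2], with true labels and with its boundary pair drawn at time zero, for any choice of gains.

**Proposition 3.** In the setting of Theorem 3 with GMM noise, fix $K$. There are $c,p,\varepsilon_1>0$ such that, for $\varepsilon<\varepsilon_1$, every policy with $K$ affine branches has $\operatorname{TV}(\mathcal L(x_T),\mu)\ge c\,\varepsilon^p$.

*Proof.* Choose $k$ and $e\in S_k$ with $e\cdot\eta_k$ non-Gaussian, and let $f(t)=M_k(ite)$. This function has infinitely many complex zeros. Otherwise Hadamard's theorem would make it a polynomial times the exponential of a quadratic, contrary to linear independence.

Put $\Psi_\varepsilon(t)=L(ite)/f(\varepsilon t)$. Choose $\varepsilon_0>0$ so that $f$ has no zero of modulus at most $2\varepsilon_0$, and so that $f(\varepsilon_0t)$ and $L(ite)$ have no common zero. The second requirement excludes only countably many values. Then $\Psi_{\varepsilon_0}$ has infinitely many poles, so it solves no non-trivial linear differential equation with polynomial coefficients. The $(2K+1)^2$ functions $t^a\Psi_{\varepsilon_0}^{(b)}$, $0\le a,b\le2K$, are thus linearly independent on $(-1,1)$.

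We can therefore choose test functions $\phi_l\in C_c^\infty(-1,1)$ such that

$$\Delta(\Psi)=\det\Big[\int t^a\Psi^{(b)}(t)\,\phi_l(t)\,dt\Big]_{(a,b),\,l}$$

is non-zero at $\Psi_{\varepsilon_0}$. The map $\varepsilon\mapsto\Delta(\Psi_\varepsilon)$ is analytic for $|\varepsilon|<2\varepsilon_0$. Hence $|\Delta(\Psi_\varepsilon)|\ge c\varepsilon^p$ for small $\varepsilon>0$. After integration by parts, $\Delta$ is Lipschitz on bounded subsets of $C[-1,1]$.

Under a policy with $K$ affine branches, $e\cdot(x_T-\varepsilon\eta_k)$ is independent of $\eta_k$ and is a GMM with at most $K$ components. Let $\varphi$ be its characteristic function. The functions $t^a\varphi^{(b)}$ lie in a space of dimension at most $K(4K+1)<(2K+1)^2$, so $\Delta(\varphi)=0$. Finally,

$$|\varphi(t)-\Psi_\varepsilon(t)|\le\frac{2\operatorname{TV}(\mathcal L(x_T),\mu)}{|f(\varepsilon t)|},\qquad|t|\le1,$$

and the Lipschitz bound on $\Delta$ gives the claim. ∎

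## VI. Examples

*The double integrator of [2].* Take $\varepsilon=1$, $G=I_4$, and $B=[0.125I_2\ \ 0.5I_2]^\intercal$. With $\ell=1$, the only non-zero subspace is $S_{T-1}=\{(y,-y/4):y\in\mathbb R^2\}$. The noise components share one covariance and have weights $(0.35,0.40,0.25)$. For $a=(y,-y/4)$, their means contribute the phases $0.153\,y\cdot e_l$, where the unit vectors $e_l$ are $120^\circ$ apart.

The characteristic function of the noise vanishes when these phases equal $(-\arccos(-1/7),\ 2\pi/3,\ 0)$ up to a common shift. This occurs at $|y|^2\approx207.2$. The target has weights $(0.3,0.4,0.3)$ and covariances $\sigma_j^2\operatorname{blkdiag}(I_2,I_2/4)$, with $\sigma=(0.20,0.22,0.24)$. The three values of $|a|_j^2/2$ are approximately $4.209$, $5.093$, and $6.061$. Proposition 1 gives

$$D_1(\mu)\ge\tfrac12\big(0.3e^{-4.21}-0.4e^{-5.09}-0.3e^{-6.06}\big)>6\times10^{-4}.$$

No policy reaches this target, although its component moments can be matched [2]. With $\ell=2$, all $S_k$ with $k<T$ are zero and every law is reachable.

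*A closed-form exponent.* Let each $w_k$ have two components with a common covariance, weights $\alpha$ and $1-\alpha$, and mean difference $v$. Fix $\Sigma\succ0$ and put

$$\theta=\Big|\log\frac{\alpha}{1-\alpha}\Big|,\qquad V=\max_k\ \max_{b\in S_k,\ b^\intercal\Sigma b\le1}b\cdot\Phi_{k+1}G_kv .$$

Assume $V>0$. The zeros of $M_k$ are the points at which $z\cdot\Phi_{k+1}G_kv$ has real part $\log((1-\alpha)/\alpha)$ and imaginary part an odd multiple of $\pi$. For a Gaussian target with covariance $\Sigma$, (8) gives $r_*=(\theta+\pi)/V$.

For a target with the two covariances $\Sigma$ and $\gamma^2\Sigma$, where $0<\gamma<1$, it gives

$$r_*=\frac{\theta+\min\big\{\pi,\sqrt{(1-\gamma^2)\theta^2+\gamma^2\pi^2}\big\}}V,\qquad r_-=\frac{\gamma(\theta+\pi)}V .$$

When $\alpha\ne1/2$ we have $r_*>r_-$, and the ratio is unbounded as $\gamma\to0$. Matching the narrow component on its own is limited by $r_-$. The mixture does better because the wide component absorbs the negative oscillations produced by deconvolving the narrow one.

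*Negative weights.* Let $x_1=x_0+u_0+\varepsilon w_0$ be scalar, with $\ell=0$. Take

$$w_0\sim\tfrac12\mathcal N(-1,1)+\tfrac12\mathcal N(1,1),$$

and let $\mu$ be the same law. For $\varepsilon=1/p$ with $p$ odd, the division in Theorem 2 is exact:

$$\rho_0=\sum_{l=0}^{p-1}(-1)^l\,\mathcal N\Big(\frac{p-1-2l}p,\ 1-\frac1{p^2}\Big).$$

Let $f_l(x)$ be the component densities. For $|x|\ge1$ they are monotone in $l$, so the sum is positive. For $|x|\le1$ the sum equals

$$\tfrac12(f_0+f_{p-1})+\tfrac12\sum_{l\text{ odd}}(f_{l-1}-2f_l+f_{l+1})=\tfrac12(f_0+f_{p-1})+O(1/p),$$

which is positive for large $p$. The target is then reachable.

Since $\rho_0$ is unique and has negative weights, no policy with finitely many affine branches reaches it. Moreover, $D_\varepsilon(\mu)=0$ along this sequence, so the exceptional set in (15) cannot be removed for mixtures.

## VII. Conclusion

For controllable linear systems with independent sub-Gaussian noise, the reachable laws under preview are described by one convolution condition per timestep. For GMMs, these conditions amount to polynomial division and non-negativity of the quotients. When the uncancellable noise is non-Gaussian, almost every GMM is unreachable, and policy (6) with the laws (16) comes exponentially close at asymptotically optimal cost. Its exponent is the best possible when the target has a dominant covariance. Without one, Theorem 3 places the exponent between $r_-^2/2$ and $r_*^2/2$, and the exact value remains open.
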